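# Brenier's Theorem for Simultaneous Optimal Transport Holds Generically Exactly for Singular Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous optimal transport looks for one transformation that carries each of several source distributions to a common target at the least average cost. Neural solvers often represent this transformation by a deterministic map. For one source, Brenier's theorem justifies this choice. For several sources, the available counterpart assumes that the unbalanced problem attains its infimum. We determine for which targets an optimal map typically exists. For the quadratic cost and a compactly supported target, generic positive $C^2$ sources admit a unique solution, given by a map, **if and only if the target is singular with respect to Lebesgue measure**. This holds in every dimension, for any number $K\ge2$ of sources, for the balanced problem and for KL penalties of any strength. For every other target there is an open set of sources on which the balanced problem has no optimal map, and one on which the unbalanced problem has no solution at all. We also find how many maps are needed to describe a generic balanced solution. For a nonsingular target the answer is two when $K=2$, and no finite number when $K\ge3$.

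## 1 Introduction

A model that restores images without being told how they were degraded has to send several input distributions to one distribution of clean images. Simultaneous optimal transport (SOT) expresses this requirement as a transport problem in which all sources use the same kernel (Wang & Zhang, 2022). Gazdieva et al. (2026) introduced a version with divergence penalties and a neural solver for it.

Before training such a solver, one would like to know what it should converge to. In classical optimal transport (OT) with quadratic cost, a source with a density has a unique optimal plan to any target, and this plan is a map (Brenier, 1991). Gazdieva et al. (2026, Theorem 3) prove a conditional analogue: for positive $C^2$ sources and KL penalties, a minimizer is a map *if it exists*. Their theorem does not address existence, uniqueness or the balanced problem.

The classical proof does not extend. In SOT the dual potentials are multiplied by the density ratios of the sources. The effective cost therefore depends on the unknown solution and need not satisfy the twist condition.

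We show that the answer is decided by the target, and that a target density is an obstruction. Any singular target has a unique optimal map for generic sources, even if it has full Hausdorff dimension. Any absolutely continuous component, however small, destroys optimal maps on an open set of sources.

**Contributions.** We characterize the targets for which Brenier's theorem holds generically in balanced and KL-unbalanced SOT, and for which the unbalanced infimum is generically attained (§4.1). We determine the number of maps needed in the balanced problem (§4.2). We derive the consequences for deterministic and stochastic generators (§4.3), and describe the configuration that forces mass splitting (§5).

**Notation.** Throughout, $d\ge1$, $K\ge2$, $\mathcal X=[0,1]^d$ and $c(x,y)=\frac12|x-y|^2$. The target $\nu$ is a compactly supported probability measure on $\mathbb R^d$, and $\mathcal Y$ is a closed ball containing its support in its interior. We write $|A|$ for Lebesgue measure and call $\nu$ *singular* if it is concentrated on a null set. The probability simplex in $\mathbb R^K$ is $\Delta$, its center is $\bar a$, and $\mathbf 1=K\bar a$. For a kernel $\gamma$, the joint measure $\mu(dx)\gamma(dy|x)$ is $\mu\otimes\gamma$, and its second marginal is $\gamma_\#\mu$. Subscripts $x,y$ denote marginals. KL is the divergence generated by $\psi(s)=s\log s-s+1$.

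## 2 Related Work

**Simultaneous optimal transport.** Wang & Zhang (2022) prove duality and, under joint non-atomicity, equality of the Monge and Kantorovich infima. They also give a particular example with absolutely continuous data whose optimizer is not a map. Sokolov (2024) studies the common-target problem, where Lyapunov's theorem supplies feasible maps. Nutz et al. (2022) prove density of Monge couplings in the related martingale problem. Divol & Gaucher (2024) study fair regression, a relative of SOT with two sources and a free scalar target. The closest result to ours is the conditional theorem of Gazdieva et al. (2026).

**Transport without the twist condition.** Gangbo & McCann (2000) found two-valued optimal plans between convex hypersurfaces. Their geometric picture underlies §5 and Theorem 4. McCann & Rifford (2016) construct absolutely continuous marginals without optimal maps for generic smooth costs on closed manifolds of equal dimension. Following Mañé, they also prove uniqueness of plans for generic costs. Moameni & Rifford (2020) give an example in which mass splitting survives $C^2$ perturbations of the cost. In our setting the cost is fixed, the target is arbitrary, and only the sources vary.

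**Monotone sets.** We use the parametrization of Minty (1962), applied to transport plans by McCann et al. (2012). Our covering lemma is an analogue for monotone sets of two facts in convex geometry: affine surface area is upper semicontinuous (Lutwak, 1991), and curvature integrals of this kind govern approximation by polytopes (Böröczky, 2000).

## 3 Background

### 3.1 Sources

Let $\mathcal S$ be the set of tuples $p=(p_1,\dots,p_K)$ of strictly positive, linearly independent probability densities in $C^2(\mathcal X)$, with the $C^2$ topology. Linear independence is an open and dense condition, and $\mathcal S$ is a Baire space. A property is *generic* if it holds on a countable intersection of dense open subsets. Put

$$\mathbb P_k=p_k\,dx,\qquad \mu=\frac1K\sum_k\mathbb P_k,\qquad a(x)=\frac{p(x)}{\sum_kp_k(x)}\in\Delta .$$

We call $a(x)$ the *label* of $x$. Note that $\int a\,d\mu=\bar a$.

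### 3.2 Simultaneous Optimal Transport

**Balanced formulation** ($\tau=0$). The problem is

$$\min\Big\{\int c\,d(\mu\otimes\gamma):\ \gamma_\#\mathbb P_k=\nu\ \text{ for all }k\Big\}.\tag{1}$$

**Unbalanced formulation** ($\tau>0$). The problem of Gazdieva et al. (2026), with cost $\tau c$ and divided by $\tau$, is

$$\inf_{\gamma,\ \lambda_k\ge0}\ \frac1K\sum_k\Big[\int c\,d(\lambda_k\otimes\gamma)+\frac1\tau\mathrm{KL}(\lambda_k\|\mathbb P_k)+\frac1\tau\mathrm{KL}(\gamma_\#\lambda_k\|\nu)\Big].\tag{2}$$

Kernels take values in $\mathcal Y$. This is no restriction, since all transported mass must land in the support of $\nu$. A solution *is a map* if $\gamma(\cdot|x)=\delta_{T(x)}$ almost everywhere.

**Plans.** For $\tau>0$, a *plan* consists of a kernel $\gamma$ and finite measures $\pi_1,\dots,\pi_K$ on $\mathcal X\times\mathcal Y$. Its value is

$$F=\frac1K\sum_k\Big[\int c\,d\pi_k+\frac1\tau\mathrm{KL}(\pi_k\|\mathbb P_k\otimes\gamma)+\frac1\tau\mathrm{KL}((\pi_k)_y\|\nu)\Big].$$

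Problem (2) is the restriction to $\pi_k=\lambda_k\otimes\gamma$. For $\tau=0$, a plan is a feasible kernel of (1) together with $\pi_k=\mathbb P_k\otimes\gamma$, and all entropy terms are omitted, here and below.

We write $q=\mu\otimes\gamma$, so that $\mathbb P_k\otimes\gamma=Ka_kq$. As a function of $(q,\pi_1,\dots,\pi_K)$, $F$ is convex with weakly compact sublevel sets. Hence optimal plans exist and form a convex set. Their value is denoted by $V(p)$.

### 3.3 Semi-dual Formulation

Define

$$H_\tau(t)=\frac{e^{\tau t}-1}{\tau},\qquad \Lambda_\tau(a,w)=\frac1\tau\log\sum_ka_ke^{\tau w_k},$$

with $H_0(t)=t$ and $\Lambda_0(a,w)=a\cdot w$. For a Borel function $v:\mathcal Y_0\to\mathbb R^K$ with $\nu(\mathcal Y_0)=1$, put

$$\ell(x,y)=\Lambda_\tau(a(x),v(y))-c(x,y),\qquad u(x)=\sup_{y\in\mathcal Y_0}\ell(x,y),$$

$$D(v)=-\int H_\tau(u)\,d\mu-\frac1K\sum_k\int H_\tau(-v_k)\,d\nu .$$

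We use the following known facts:

$$V(p)=\sup_{v\in C(\mathcal Y)^K}D(v),\qquad\text{and for }\tau>0\text{ the infimum (2) equals }V(p).\tag{3}$$

For $\tau>0$ these are Theorem 1 and Lemma 1 of Gazdieva et al. (2026). For $\tau=0$ see Wang & Zhang (2022), or apply the minimax theorem to $\int(c-a\cdot v)\,dq+\int\bar a\cdot v\,d\nu$ on the compact convex set $\{q:q_x=\mu\}$.

## 4 Main Results

We first characterize the targets that admit optimal maps (§4.1), then count the maps needed for other targets (§4.2), and finally turn to solvers (§4.3). All proofs are in Appendix A.

### 4.1 Existence and Uniqueness of the Shared Map

**Theorem 1 (Characterization of targets).** *Fix $\tau\ge0$. Consider problem (1) if $\tau=0$ and problem (2) if $\tau>0$. The following are equivalent.*

1. *The target $\nu$ is singular.*
2. *For generic $p\in\mathcal S$, the problem has exactly one solution, and this solution is a map.*
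3. *The sources for which some solution is a map are dense in $\mathcal S$.*

*For $\tau>0$ they are also equivalent to:*

4. *The sources for which the infimum (2) is attained are dense in $\mathcal S$.*

The two directions follow from stronger statements about plans.

**Theorem 2 (Singular targets).** *Let $\nu$ be singular and $\tau\ge0$. For generic $p\in\mathcal S$, the optimal plan is unique and its kernel is a map.*

**Theorem 3 (Nonsingular targets).** *Let $\nu$ be nonsingular and $\tau\ge0$. Let $N=2$ if $K=2$, and let $N\ge2$ be arbitrary if $K\ge3$. There are a nonempty open set $\mathcal O\subset\mathcal S$ and $N$ disjoint compact subsets of $\mathcal Y$ with the following property. For every $p\in\mathcal O$ and every optimal plan, $\gamma(\cdot|x)$ charges all $N$ sets for all $x$ in a set of positive measure.*

In particular, the attainment hypothesis of Gazdieva et al. (2026, Theorem 3) can fail for positive $C^\infty$ sources and a uniform target on a cube. No small $C^2$ perturbation of these sources restores it.

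### 4.2 The Number of Maps

**Theorem 4 (Two sources).** *Let $K=2$ and $\tau=0$, and suppose that $\det D^2a_1\ne0$ almost everywhere. For every target, every optimal kernel is supported on at most two points for almost every $x$. The hypothesis is generic in $\mathcal S$.*

Let $\mathsf N(\nu,K)$ be the least $N$ such that, for generic sources, some solution of (1) is supported on at most $N$ points for almost every $x$. Set $\mathsf N=\infty$ if there is no such $N$.

**Corollary 1 (Classification).** *In every dimension,*

$$\mathsf N(\nu,K)=\begin{cases}1,&\nu\text{ singular},\\ 2,&\nu\text{ nonsingular and }K=2,\\ \infty,&\nu\text{ nonsingular and }K\ge3.\end{cases}$$

### 4.3 Consequences for Solvers

Let $T_n(x,z)\in\mathcal Y$ be generators with a fixed noise law $z\sim\mathbb S$, and let $\gamma_n$ be their kernels. For $\tau=0$, call them *asymptotically optimal* if their costs tend to $V(p)$ and $(\gamma_n)_\#\mathbb P_k\to\nu$ weakly for each $k$. For $\tau>0$, use this term if they form a minimizing sequence of (2) together with suitable $\lambda_k^n$.

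**Corollary 2 (Convergence of generators).** *Let $(T_n)$ be asymptotically optimal.*

1. *For the generic sources of Theorem 2, $T_n$ converges to the optimal map in $L^2(\mathbb P_k\otimes\mathbb S)$ for every $k$.*
2. *For the sources of Theorem 3, if the noise takes fewer than $N$ values, then no subsequence of $T_n$ converges in measure. In particular, the Lipschitz constants of deterministic generators tend to infinity.*

In the first case a stochastic generator must learn to ignore its noise. In the second a deterministic one can approach the optimum only by oscillating.

## 5 Toy Example

Represent a source point by the pair $(x,a(x))$. For $\tau=0$, each target point then defines an affine function of $(x,a)$, up to a common term $-|x|^2/2$. A source point is sent to the target points whose functions are largest there. Mass can split when several of these functions are tangent to each other along the graph of $a$.

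Choose $\alpha^0,\dots,\alpha^{K-1}$ in the interior of $\Delta$, spanning a simplex with $\bar a$ in its interior. Use affine coordinates $t\in\mathbb R^{K-1}$ for labels in which $\alpha^0=0$ and $\alpha^j$ is the basis vector $f_j$. Put $S(x,t)=x_1-t_1$. For $i\le N$ and $1\le j\le K-1$, choose a direction $f$, affine functions $M_i$ and *anchors* $z_{ij}=(x_{ij},\alpha^j)$ as follows.

| | $f$ | $M_i$ | anchors |
|---|---|---|---|
| $K=2$ | $f_1$ | $iS$ | $S(z_{11})=-1,\ S(z_{21})=1$ |
| $K\ge3$ | $f_1-f_2$ | $iS-\frac{i^2}2\sum_jt_j$ | $S(z_{i1})=i+\frac14$, and $S(z_{ij})=i$ for $j\ge2$ |

Near $x=0$, take the labels $\alpha(x)=(x_1+\frac12|x|^2)f$. Then

$$M_i(x,\alpha(x))=-\tfrac i2|x|^2,\qquad M_i(z_{ij})>M_{i'}(z_{ij})\quad(i'\ne i).\tag{4}$$

All $N$ functions touch at $x=0$, with different curvatures. Each also has its own anchors, which supply the mass needed to make its average label equal to $\bar a$. The proof of Theorem 3 places this configuration at a density point of $\nu$. The gaps between the curvatures make the splitting stable in $C^2$.

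## 6 Conclusion

For generic $C^2$ sources, quadratic SOT has a unique deterministic solution exactly when the target is singular. The same condition decides generic attainment in the KL-unbalanced problem. This supports deterministic solvers for targets that lie on lower-dimensional sets. For targets with an absolutely continuous part, randomization can be unavoidable, and with three sources no fixed number of outputs suffices. Appendix B lists what remains open.

## References

- K. Böröczky Jr. Approximation of general smooth convex bodies. *Adv. Math.* 153, 2000.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- V. Divol, S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.
- W. Gangbo, R. McCann. Shape recognition via Wasserstein distance. *Quart. Appl. Math.* 58, 2000.
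- M. Gazdieva, K. Sokolov, J. Chen, E. Burnaev, A. Korotin. Simultaneous neural optimal transport. arXiv:2609.37424, 2026.
- E. Lutwak. Extended affine surface area. *Adv. Math.* 85, 1991.
- R. McCann, B. Pass, M. Warren. Rectifiability of optimal transportation plans. *Canad. J. Math.* 64, 2012.
- R. McCann, L. Rifford. The intrinsic dynamics of optimal transport. *J. Éc. polytech. Math.* 3, 2016.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- A. Moameni, L. Rifford. Uniquely minimizing costs for the Kantorovitch problem. *Ann. Fac. Sci. Toulouse Math.* 29, 2020.
- M. Nutz, R. Wang, Z. Zhang. Martingale transports and Monge maps. arXiv:2209.14432, 2022.
- K. Sokolov. On a problem of optimal mixing. arXiv:2411.16651, 2024.
- R. Wang, Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483, 2022.

## A Proofs of the Theoretical Results

The letters $C$ and $c_0$ denote large and small positive constants that may change between lines.

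### A.1 Optimal potentials

Set $v=\ell=-\infty$ for $y\notin\mathcal Y_0$. Since $\sum_ka_kH_\tau(v_k-c)=H_\tau(\ell)$, expanding the divergences gives, for bounded $v$ and any plan of finite value,

$$\begin{aligned}F-D(v)={}&\int[H_\tau(u)-H_\tau(\ell)]\,dq\\&+\frac1{K\tau}\sum_k\Big[\mathrm{KL}\big(\pi_k\,\|\,e^{\tau(v_k-c)}Ka_kq\big)+\mathrm{KL}\big((\pi_k)_y\,\|\,e^{-\tau v_k}\nu\big)\Big].\end{aligned}\tag{5}$$

All terms on the right are nonnegative.

The definitions and (5) also apply to a *lifted source*. This is a probability measure $\hat\mu$ on $\mathcal X\times\Delta$ with mean label $\bar a$, where the source point is $z=(x,a)$ and $\mathbb P_k=Ka_k\hat\mu$. An ordinary source lifts to the law of $(x,a(x))$.

**Lemma 1 (Bounded potentials).** *For $p\in\mathcal S$ there is $v$ with $D(v)=V(p)$ and $|v|\le C$. The constant depends on $p$ only through lower bounds for $\min_{k,x}a_k(x)$ and $\min_{|w|=1}\int|a\cdot w|\,d\mu$. Every optimal plan satisfies*

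$$\ell=u\quad q\text{-a.e.},\qquad \pi_k=e^{\tau(v_k-c)}Ka_kq,\qquad(\pi_k)_y=e^{-\tau v_k}\nu.\tag{6}$$

*Proof.* Once $v$ is found, (6) follows from (5). Fix an optimal plan and, by (3), continuous $v^n$ with $-1\le D(v^n)\to V(p)$.

*The case $\tau>0$.* Since $H_\tau\ge-1/\tau$, we have $\int e^{\tau u^n}d\mu\le C$. Also $u^n(x)\ge v^n_k(y)-C$ for all $x,y,k$. Hence $v^n_k\le C$.

By (5), $\mathrm{KL}((\pi_k)_y\|e^{-\tau v^n_k}\nu)\to0$. KL dominates the squared Hellinger distance, so a subsequence converges on a set $\mathcal Y_0$ of full measure to a finite $v\le C$ with $(\pi_k)_y=e^{-\tau v_k}\nu$. We have $u\le\liminf u^n$, and Fatou's lemma gives $D(v)\ge V(p)$. Finiteness of $F$ makes $v_k$ integrable against $(\pi_k)_y$. Thus (5), and hence (6), hold for this $v$ and the fixed plan.

By (6), $C^{-1}q_y\le e^{-2\tau v_k}\nu\le Cq_y$. This gives $|v_k-v_l|\le C$ almost everywhere, and $v_k\ge-C$ on a set of positive measure. Therefore $u\ge-C$. Now $\ell=u$ yields $\max_kv_k\ge-C$ almost everywhere. Removing a null set from $\mathcal Y_0$ makes $v$ bounded and does not decrease $D(v)$.

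*The case $\tau=0$.* Adding a constant vector does not change $D$, so assume $\int v^nd\nu=0$. Then $\int u^nd\mu\le1$. We have $u^n(x)\ge a(x)\cdot v^n(y)-C$, and averaging in $y$ gives $u^n\ge-C$. Hence $\int(a\cdot v^n(y))_+\,d\mu\le C$ for every $y$, that is,

$$\int|a\cdot v^n(y)|\,d\mu\le C-\bar a\cdot v^n(y).$$

The mean label under $q(\cdot|y)$ is $\bar a$, so

$$g_n(y):=\int(u^n-\ell^n)\,q(dx|y)\ge-C-\bar a\cdot v^n(y).$$

Thus $|v^n|\le C(1+g_n)$, and $g_n\to0$ in $L^1(\nu)$ by (5). By the Dunford–Pettis and Mazur theorems, convex combinations of tails of $(v^n)$ converge in $L^1$ and almost everywhere to some $v$ with $|v|\le C$. They are still maximizing because $D$ is concave. Fatou's lemma gives $D(v)\ge V(p)$. ∎

For optimal potentials, we say that $x$ and $y$ are *in contact* if $\ell(x,y)=u(x)$.

The first term of $D$ equals $-\frac1K\int\sup_y\sum_kp_kH_\tau(v_k-c)\,dx$. So Lemma 1 gives, locally in $\mathcal S$,

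$$|V(p)-V(p')|\le C\|p-p'\|_{L^1}.\tag{7}$$

By compactness and lower semicontinuity, if $p^n\to p$, then optimal plans for $p^n$ have a subsequence converging to an optimal plan for $p$.

### A.2 Covering monotone sets

A set $\Gamma$ of pairs $(y,b)$ is *monotone* if $(y-y')\cdot(b-b')\ge0$ for any two of its elements.

**Lemma 2 (Covering).** *Let $A\subset\mathbb R^d$ be a compact null set. Every monotone $\Gamma\subset A\times\mathcal X$ can be covered by $o(\varepsilon^{-d/2})$ Borel sets on each of which $(y-y')\cdot(b-b')\le\varepsilon$. The bound is uniform in $\Gamma$ as $\varepsilon\to0$.*

*Proof.* Otherwise there are $\varepsilon_n\to0$ and closed monotone sets $\Gamma_n$ that need at least $c_0\varepsilon_n^{-d/2}$ sets. Pass to a Hausdorff limit $\Gamma\subset A\times\mathcal X$, which is compact and monotone. On $\Gamma$, both $y$ and $b$ are 1-Lipschitz functions of $z=y+b$. Let $Z$ be the set of these $z$, write $y=J(z)$, and extend $J$ to a Lipschitz map on $\mathbb R^d$. Since $J(Z)$ is null, the area formula gives $\det DJ=0$ almost everywhere on $Z$.

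Fix $\theta\in(0,1)$. At such a point $z_0=y_0+b_0$, take a unit vector $e$ orthogonal to the range of $DJ(z_0)$. For all small $r$, the points of $\Gamma$ with $|z-z_0|\le r$ satisfy $|e\cdot(y-y_0)|\le\theta^2r$. Let $M$ multiply $e$ by $1/\theta$ and fix $e^\perp$. The map $\Pi(y,b)=My+M^{-1}b$ sends these points into an open box of volume at most $C\theta r^d$.

By Vitali's theorem, disjoint balls of this kind cover almost all of $Z$, with $\sum r^d\le C$. Cover the rest of $Z$ by open cubes of total volume at most $\theta$, and use $M=I$ for them. By compactness, finitely many open sets $\Pi_i^{-1}(O_i)$ cover $\Gamma$, where the $O_i$ are boxes and $\sum|O_i|\le C\theta$. These sets also cover $\Gamma_n$ for large $n$.

For large $n$, cover the boxes by a total of at most $C\theta\varepsilon_n^{-d/2}$ cubes of diameter $2\sqrt{\varepsilon_n}$. Their preimages are admissible, because

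$$(y-y')\cdot(b-b')=M(y-y')\cdot M^{-1}(b-b')\le\tfrac14|\Pi(y,b)-\Pi(y',b')|^2 .$$

Taking $C\theta<c_0$ gives a contradiction. ∎

### A.3 Proof of Theorem 2

For a coordinate $i$, the average conditional variance is

$$\operatorname{Var}_i(q)=\inf_{g\in C(\mathcal X)}\int(y_i-g(x))^2\,dq .$$

It is upper semicontinuous in $q$. So the set $\mathcal B_{i,\delta}$ of sources having an optimal plan with $\operatorname{Var}_i(q)\ge\delta$ is closed.

It suffices to show that $\mathcal B_{i,\delta}$ has empty interior for each $\delta>0$. Indeed, outside $\bigcup_{i,m}\mathcal B_{i,1/m}$ all optimal kernels are maps. The average of two distinct maps is not a map, so the kernel is unique, and (6) determines the $\pi_k$.

Suppose that $\mathcal B_{1,\delta}$ contains a ball around $p^0$, small enough that the constants of A.1 are uniform on it. We will show that a random perturbation lowers $V$ at first order, although its average effect is of second order.

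**Step 1: Perturbations.** Fix $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$ and zero integral on every line parallel to $e_1$. Choose it so that $\int(1-\chi^2)$ is small in terms of $\delta$ and $p^0$. Divide $\mathcal X$ into $n=h^{-d}$ cubes $Q$ of side $h$, with centers $x_Q$ and rescaled copies $\chi_Q$ of $\chi$. For $\xi\in[-2,2]^n$ put

$$p^\xi=p^0-t\sum_Q\xi_Q\chi_Q\,g(x_Q),\qquad g=\Big(\sum_kp_k^0\Big)\partial_1a^0,\qquad t=\kappa h^2.$$

For a small fixed $\kappa>0$, all $p^\xi$ lie in the ball. They have the same $\mu$, since $\sum_kg_k=0$. Write $V(\xi)=V(p^\xi)$. All estimates below are uniform in $\xi$ as $h\to0$.

Let the $\xi_Q$ be independent with a fixed smooth density $\omega_0$ supported in $[-1,1]$. Let the $\zeta_Q$ be independent uniform signs, and fix $\sigma\in(0,1)$. The density of $\xi_Q+\sigma\zeta_Q$ is $\frac12[\omega_0(\cdot+\sigma)+\omega_0(\cdot-\sigma)]=\omega_0+O(\sigma^2)$. By (7), $V$ is $Cth^d$-Lipschitz in each coordinate. Replacing coordinates one at a time, as in Lindeberg's method, gives

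$$|\mathbb E\,V(\xi+\sigma\zeta)-\mathbb E\,V(\xi)|\le C\sigma^2t.\tag{8}$$

We will prove that for every $\xi\in[-1,1]^n$,

$$\mathbb E_\zeta V(\xi+\sigma\zeta)\le V(\xi)-c_0\sigma t+o(t).\tag{9}$$

The constants $C,c_0$ do not depend on $\sigma$. So (8) and (9) are incompatible for small $\sigma$ and $h\to0$.

**Step 2: Monotonicity.** Fix $\xi$, an optimal plan for $p^\xi$ with $\operatorname{Var}_1(q)\ge\delta$, and the potentials of Lemma 1. Put $s_k=e^{\tau(v_k-c)}$, so that $\sum_ka_ks_k=e^{\tau u}$ holds $q$-almost everywhere. Let

$$\pi=e^{\tau u}q=\frac1K\sum_k\pi_k,\qquad\beta=\pi_y,\qquad b(y)=\int x\,\pi(dx|y).$$

If $x$ and $y$ are in contact and $y'\in\mathcal Y_0$, convexity of $\Lambda_\tau$ in $w$ gives

$$c(x,y')-c(x,y)\ge\nabla_w\Lambda_\tau(a(x),v(y))\cdot(v(y')-v(y)).$$

The $k$-th component of this gradient is $d\pi_k/d(K\pi)$. By (6), its mean under $\pi(\cdot|y)$ is the $k$-th component of $\nabla_w\Lambda_\tau(\bar a,-v(y))$. Average in $x$ and add the inequality with $y,y'$ exchanged. For $y,y'$ in a set of full measure we get

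$$(y-y')\cdot(b(y)-b(y'))\ge\big[\nabla_w\Lambda_\tau(\bar a,-v(y))-\nabla_w\Lambda_\tau(\bar a,-v(y'))\big]\cdot(v(y')-v(y))\ge0 .$$

**Step 3: Reduction to few constraints.** Let $R=\operatorname{diam}\mathcal Y$. By (6), $q_y\le C\nu$. Since $\nu$ is singular, there is a compact null set $A$, independent of $h$ and $\xi$, with $R^2q_y(A^c)\le\delta/2$.

Apply Lemma 2 to the graph of $b$ with $\varepsilon=\theta t$, intersect with a grid of mesh $\theta$, and let $\theta\to0$ slowly with $h$. Up to a $\beta$-null set, this partitions $A$ into $J=o(n)$ cells $A_j$ of positive $\beta$-measure and diameter $o(1)$. On each cell, $(y-y')\cdot(b(y)-b(y'))\le o(t)$.

Let $\Theta$ be the law of the following triple $(x,y,y')$. Draw $(x,y)$ from $q$. If $y\in A_j$, draw $y'$ independently from $\beta(\cdot|A_j)$. If $y\notin A$, set $y'=y$.

For a law $\Theta'$ of such triples and a cost $\tilde c$, define

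$$\tilde F(\Theta',\tilde c)=\int\sum_ka_k\Big[s_k\tilde c(x,y')+\frac{\psi(s_k)}\tau\Big]d\Theta'+\frac1{K\tau}\sum_k\mathrm{KL}(\beta_k'\|\nu).$$

Here $s_k=s_k(x,y)$, and $\beta_k'$ is the $y'$-marginal of $Ka_ks_k\Theta'$.

The resampling $y\mapsto y'$ preserves $\beta$. For $\tau=0$ it therefore keeps every target marginal equal to $\nu$. For $\tau>0$ it does not increase the target penalty, by data processing and the identity

$$\sum_k\mathrm{KL}((\pi_k)_y\|\nu)=K\,\mathrm{KL}(\beta\|\nu)+\sum_k\mathrm{KL}((\pi_k)_y\|\beta).$$

The transport cost increases by

$$\sum_j\frac1{2\beta(A_j)}\iint_{A_j\times A_j}(y-y')\cdot(b(y)-b(y'))\,d\beta\,d\beta=o(t).$$

Hence $\tilde F(\Theta,c)\le V(\xi)+o(t)$.

Let $m(x)$ be the mean of $y_1$ given $x$ and $y\in A$. Put $\varphi(x,y)=1_A(y)(y_1-m(x))/R$. Then $|\varphi|\le1$ and $\int\varphi\,\gamma(dy|x)=0$. The function $\int\varphi y_1\gamma(dy|x)$ is nonnegative and bounded, and its $\mu$-integral is at least $\delta/(2R)$. For $\omega\in[-1,1]^n$,

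$$\Theta_\omega=\Big(1+\varphi\sum_Q\omega_Q\chi_Q\Big)\Theta$$

is a probability measure with $x$-marginal $\mu$.

Require that all $\beta'_k(A_j)$, and the integral term of $\tilde F(\cdot,c)$, be the same for $\Theta_\omega$ as for $\Theta$. These $JK+1$ linear conditions define a subspace $\mathcal L\subset\mathbb R^n$ of codimension $o(n)$. The cell masses determine the $\beta_k'$, so

$$\tilde F(\Theta_\omega,c)\le V(\xi)+o(t)\qquad\text{for all }\omega\in\mathcal L\cap[-1,1]^n.\tag{10}$$

**Step 4: The perturbation acts as a change of cost.** Let $a',v',u'$ be the labels and optimal potentials for $\xi+\sigma\zeta$. Put

$$z(x)=\sigma t\sum_Q\zeta_Q\chi_Q(x),\qquad x^+=x+z(x)e_1 .$$

For small $h$, the point $x^+$ lies in the same cube as $x$. We have $a'=a-z\,\partial_1a^0+O(th)$ and $\nabla a'=\nabla a^0+O(h)$. Hence $a'(x^+)=a(x)+O(th)$. With $\tilde c(x,y)=c(x^+,y)$, it follows that

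$$\Lambda_\tau(a(x),v'(y))-\tilde c(x,y)\le u'(x^+)+O(th).\tag{11}$$

The function $f=H_\tau(u')$ is a supremum of functions bounded in $C^2$. So $\partial_1f$ is bounded and has variation at most $C$ on each line parallel to $e_1$. On the segment $I$ of such a line inside one cube, $z$ has mean zero. The density of $\mu$ is Lipschitz. The integral of $f(x^+)-f(x)$ over $I$ against this density is therefore $O(th\operatorname{osc}_I\partial_1f+th^2)$. Summing gives

$$\int[f(x^+)-f(x)]\,d\mu=O(th).$$

Now use the Fenchel inequalities

$$s\tilde c+\frac{\psi(s)}\tau\ge sv'_k-H_\tau(v'_k-\tilde c),\qquad\frac1\tau\mathrm{KL}(\beta'_k\|\nu)\ge-\int v'_k\,d\beta'_k-\int H_\tau(-v'_k)\,d\nu .$$

For $\tau=0$ they are identities, since $s=1$ and $\beta_k'=\nu$. Together with (11), they give for $\omega$ as in (10)

$$\tilde F(\Theta_\omega,\tilde c)\ge V(\xi+\sigma\zeta)-O(th).\tag{12}$$

**Step 5: The gain.** We have $\tilde c(x,y')-c(x,y')=z(x)(x_1-y_1')+O(t^2)$. So (10) and (12) give

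$$V(\xi+\sigma\zeta)\le V(\xi)+o(t)+\sigma t\sum_Q\zeta_Q(r_Q-\omega_Qm_Q),$$

where

$$r_Q=\int e^{\tau u}\chi_Q(x_1-y_1')\,d\Theta,\qquad m_Q=\int e^{\tau u}\chi_Q^2\,\varphi\,(y_1'-x_1)\,d\Theta .$$

Neither these numbers nor $\mathcal L$ depend on $\zeta$, and $|m_Q|\le C/n$. The properties of $\varphi$ and $\chi$, and the bound $|y'-y|=o(1)$, give $\sum_Qm_Q\ge c_0$.

Choose $\omega$ optimally for each $\zeta$. By $\ell^1$–$\ell^\infty$ duality,

$$\max_{\omega\in\mathcal L\cap[-1,1]^n}\sum_Q\zeta_Q\omega_Qm_Q=\min_{w\in\mathcal L^\perp}\sum_Q|\zeta_Qm_Q-w_Q|\ge\frac12\sum_Q|m_Q|-\frac12\max_\epsilon\sum_Q\epsilon_Q\zeta_Qm_Q .$$

Here $\epsilon$ ranges over the sign patterns of vectors in $\mathcal L^\perp$, with zero counted as negative. Since $\dim\mathcal L^\perp=o(n)$, the Sauer–Shelah lemma bounds their number by $e^{o(n)}$. The sub-Gaussian maximal inequality bounds the expectation of the last maximum by $\sqrt{o(n)}\,\|m\|_2=o(1)$. Finally, $\mathbb E\sum_Q\zeta_Qr_Q=0$. This proves (9) and the theorem. ∎

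### A.4 Proof of Theorem 3

We first turn each function $M_i$ of §5 into a $d$-dimensional family.

**Lemma 3 (Local model).** *There exist a closed ball $B\subset\operatorname{int}\mathcal X$, a smooth map $\alpha:\mathcal X\to\operatorname{int}\Delta$, anchors $z_{ij}=(x_{ij},\alpha^j)\in\operatorname{int}\mathcal X\times\operatorname{int}\Delta$, and disjoint compact sets $G_1,\dots,G_N\subset\mathbb R^d$ with union $G$. There also exist smooth maps $w:G\to\mathbb R^K$ and $x_0:G\to B$, with $x_0$ a diffeomorphism from each $G_i$ onto $B$. Writing*

$$L_\eta(x,a)=x\cdot\eta+a\cdot w(\eta),\qquad g(x,\eta)=L_\eta(x,\alpha(x)),$$

*they satisfy:*

- **(M1)** *For $x\in B$, the labels $\alpha(x),\alpha^1,\dots,\alpha^{K-1}$ span a simplex with $\bar a$ in its interior.*
- **(M2)** *For $\eta\in G_i$, the function $g(\cdot,\eta)$ and its gradient vanish at $x_0(\eta)$, and $\|D_x^2g+iI\|\le\frac14$ on $B$.*
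- **(M3)** *The function $\eta\mapsto L_\eta(z_{ij})$ is constant on $G_i$ and strictly smaller on $G\setminus G_i$.*

*Proof.* Use the configuration of §5 and fix $i$. An affine function whose restriction to the graph of $\alpha$ vanishes to first order at $0$ has the form $\theta\cdot(t-x_1f)$. If it also vanishes at all $z_{ij}$, then $\theta_j=(x_{ij})_1\,\theta\cdot f$. For $K=2$ we have $(x_{i1})_1\in\{0,2\}$, so $\theta=0$. For $K\ge3$ we get $\theta\cdot f=\theta_1-\theta_2=\frac54\theta\cdot f$, and again $\theta=0$.

These are $d+K$ conditions on a space of dimension $d+K$. So for $x'$ near $0$ there is a unique affine function $M_{i,x'}$ that agrees with $M_i$ at all $z_{ij}$ and whose restriction to the graph vanishes to first order at $x'$. It depends smoothly on $x'$, and $M_{i,0}=M_i$. Write it as $x\cdot\eta_i(x')+a\cdot w_i(x')$. Then $\eta_i(0)=ie_1$.

Let $\dot M$ be its derivative at $x'=0$ in a direction $e\ne0$. By the defining conditions, $\dot M$ vanishes at $(0,\alpha^0)$ and at all $z_{ij}$, and its restriction to the graph has gradient $ie$ at $0$. If $D\eta_i(0)e=0$, then $\dot M$ depends only on $a$ and vanishes at $\alpha^0,\dots,\alpha^{K-1}$. This forces $\dot M=0$, a contradiction. So $\eta_i$ is a local diffeomorphism.

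Take a small ball $B$ around $0$. Put $G_i=\eta_i(B)$, and on $G_i$ put $x_0=\eta_i^{-1}$ and $w=w_i\circ x_0$. Then (4) and continuity give (M1)–(M3). Finally, replace each $L(x,a)$ by $s^2L((x-x_*)/s,a)$, where $x_*$ is the center of $\mathcal X$ and $s$ is small. This moves the configuration into $\operatorname{int}\mathcal X$ and preserves the Hessians. Extend $\alpha$ smoothly to $\mathcal X$. ∎

**Step 1: Extension to all $\eta\in\mathbb R^d$.** Put

$$U=\max_{\eta\in G}L_\eta,\qquad\Phi(\eta)=\max_{x\in\mathcal X}\,[x\cdot\eta-U(x,\bar a)].$$

Both functions are convex, and $\partial\Phi(\eta)$ is the set of maximizers.

For $\eta\in G_i$ let $z_0(\eta)=(x_0(\eta),\alpha(x_0(\eta)))$, and $z_j(\eta)=z_{ij}$ for $j\ge1$. By (M1) there is a unique probability measure $\kappa_\eta$ on these $K$ points with mean label $\bar a$, and its weights are bounded below. Write its barycenter as $(b(\eta),\bar a)$. By (M2) and (M3), $L_\eta=U$ at the $K$ points, and by convexity also at the barycenter. Hence $\bar a\cdot w=-\Phi$ on $G$, and $b=\nabla\Phi$ on $\operatorname{int}G$.

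For $\eta'\ne\eta$ in the same $G_i$ we have $L_{\eta'}(z_0(\eta))<U(z_0(\eta))$, so $b(\eta)\notin\partial\Phi(\eta')$. The set $\{\eta'\in\mathbb R^d:b(\eta)\in\partial\Phi(\eta')\}$ is convex. For $\eta\in\operatorname{int}G$ it therefore equals $\{\eta\}$. In particular $b$ is injective on $\operatorname{int}G$, and $b(\operatorname{int}G)$ is open by invariance of domain. Define the disjoint compact sets

$$\Sigma=\{(x,\alpha(x)):x\in B\},\qquad\Sigma'=\{z_{ij}\}\cup\big((\mathcal X\setminus b(\operatorname{int}G))\times\{\bar a\}\big),$$

and let $Z=\Sigma\cup\Sigma'$.

For $\eta\notin G$ choose $b(\eta)\in\partial\Phi(\eta)$ and put $\kappa_\eta=\delta_{(b(\eta),\bar a)}$. The function $a\mapsto\min_{x\in\mathcal X}[U(x,a)-x\cdot\eta]$ is convex, and Lipschitz uniformly in $\eta$. Let $a\cdot w(\eta)$ be an affine function supporting it at $\bar a$, so that $L_\eta\le U$ on $\mathcal X\times\Delta$.

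For $|\eta|>R$, with $R$ large, use $w(\eta)=-\Phi(\eta)\mathbf 1$ instead. We still have $L_\eta\le U$ on $Z$, because $x\cdot\eta-\Phi(\eta)\to-\infty$ uniformly on compact subsets of $\operatorname{int}\mathcal X$. All choices can be made Borel. We have obtained:

- **(E1)** Each $\kappa_\eta$ is carried by $Z$ and has mean label $\bar a$. Also $L_\eta\le U$ on $Z$, with equality $\kappa_\eta$-almost everywhere.
- **(E2)** The function $w+\Phi\mathbf 1$ is bounded and vanishes for $|\eta|>R$.
- **(E3)** For $\eta\in\operatorname{int}G$, the only points of $Z$ where $L_\eta=U$ are $z_0(\eta),\dots,z_{K-1}(\eta)$.

**Step 2: A lifted source with a small duality gap.** Since $\nu$ is nonsingular, Lebesgue's differentiation theorem gives $y_0$ and $f_0>0$ with the following property. In the coordinate

$$\eta=(y-y_0)/\rho,$$

the measure $\nu/(f_0\rho^d)$ converges to Lebesgue measure in total variation on bounded sets as $\rho\to0$. From now on $y$ and $\eta$ are always related in this way, and $o(\cdot)$ refers to $\rho\to0$.

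The function $\phi(y)=\frac12|y|^2-\rho\Phi(\eta)$ is bounded on $\mathcal Y$, uniformly in $\rho$. For $z=(x,a)$, define probability measures

$$Q_k(dz,dy)=n_k^{-1}Ka_k\,e^{\tau(c(x,y)-2\phi(y))}\,\kappa_\eta(dz)\,\nu(dy).$$

The normalizing constants $n_k$ are bounded above and below. Also $n_k/n_l\to1$, because $a=\bar a$ when $\eta\notin G$. The ratios $dQ_k/dQ_l$ depend only on $z$, so the $Q_k$ share a kernel. Their first marginals form a lifted source $\hat\mu_\rho$, once each label $a$ is replaced by $a'\propto(a_k/n_k)_k$. Note that $a'=a+o(1)$.

Define $v^0$ by $e^{2\tau v_k^0}=n_k$, with $v^0=0$ if $\tau=0$. Let $\tilde a\in\Delta$ be proportional to $(n_k^{-1/2})_k$. On all of $\mathcal Y$ set

$$v(y)=v^0+\rho w(\eta)+\big(\tfrac12|y|^2+e(y)\big)\mathbf 1,\qquad e(y)=\rho\,\bar a\cdot w(\eta)-\Lambda_\tau(\tilde a,\rho w(\eta)).$$

By (E2), $e=o(\rho)$, and $e=0$ for $|\eta|>R$. Put $\ell_0(x,a)=\Lambda_\tau(a,v^0)-\frac12|x|^2+x\cdot y_0$. Taylor expansion and (E2) give

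$$\ell(z,y)=\ell_0(z)+\rho\,[L_\eta(z)+o(1)]\quad\text{uniformly on }\mathcal X\times\Delta\times\mathcal Y.\tag{13}$$

At the label $\bar a'$, the choice of $e$ gives the exact formula $\ell((x,\bar a'),y)=\ell_0(x,\bar a')+\rho L_\eta(x,\bar a)$.

Consider the plan $\pi_k=e^{\tau(v_k-c)}Q_k$. By (E1), $u-\ell$ vanishes on its part with $\eta\notin G$. On the remaining part, which has mass $O(\rho^d)$, we have $u-\ell=o(\rho)$. Moreover,

$$(\pi_k)_y=n_k^{-1}e^{\tau(v_k-2\phi)}\nu=\big(1+O(\rho)1_{|\eta|\le R}\big)e^{-\tau v_k}\nu ,$$

which is exactly $\nu$ if $\tau=0$. The last divergence in (5) is thus $O(\rho^{d+2})$. The value $F_\rho$ of this plan therefore satisfies

$$F_\rho-D_{\hat\mu_\rho}(v)=o(\rho^{d+1}).\tag{14}$$

**Step 3: The open sets.** Fix a small $\rho$. The part of $\hat\mu_\rho$ that comes from $\Sigma$ has labels $\alpha'(x)\propto(\alpha_k(x)/n_k)_k$. It gives mass at most $C\rho^d(|A|+o(1))$ to each Borel set $A\subset\mathcal X$. Mollify its $x$-marginal and add a small constant, obtaining a smooth positive density $m_0$.

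Approximate the other part by finitely many atoms $(x_l,a^l)$ with distinct $x_l\in\operatorname{int}\mathcal X$. Spread them into smooth bumps $m_l$ on tiny disjoint closed balls, whose union we call $W$. Let $p$ be obtained from $K(m_0\alpha'+\sum_{l\ge1}m_la^l)$ by normalizing each component.

As these approximations are refined, with the balls shrunk last, the lifts of $p$ converge weakly to $\hat\mu_\rho$. The labels stay away from the boundary of $\Delta$, and those of $\hat\mu_\rho$ span $\mathbb R^K$. So eventually $p\in\mathcal S$, and the optimal potentials $v^p$ of Lemma 1 are uniformly bounded. The corresponding functions $u$ are uniformly Lipschitz on $\mathcal X\times\Delta$. Hence $V(p)-D_{\hat\mu_\rho}(v^p)\to0$, and (5) gives $\limsup V(p)\le F_\rho$. Likewise $D_p(v)\to D_{\hat\mu_\rho}(v)$.

Choose a sufficiently fine approximation, and then a sufficiently small neighborhood $\mathcal O_\rho$ of it in $\mathcal S$. By (7) and (14), the following hold uniformly in $p\in\mathcal O_\rho$ as $\rho\to0$.

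- **(O1)** $V(p)-D_p(v)=o(\rho^{d+1})$.
- **(O2)** Outside a set of $\mu$-measure $o(\rho^d)$, the point $(x,a(x))$ is within $o(1)$ of $\Sigma$ if $x\notin W$, and within $o(1)$ of $\Sigma'$ if $x\in W$.
- **(O3)** Outside $W$, $a$ equals a function $\alpha^p:\mathcal X\to\Delta$ with $\|\alpha^p-\alpha\|_{C^2}=o(1)$.
- **(O4)** $\mu(A)\le C\rho^d(|A|+o(1))$ for all Borel $A\subset\mathcal X\setminus W$.

We claim that some $\mathcal O_\rho$ satisfies the theorem with the sets $y_0+\rho G_i$. Otherwise, take a sequence $\rho\to0$ with sources $p\in\mathcal O_\rho$ and optimal plans for which the conclusion fails. Let $v^*$ be their optimal potentials. Contact now refers to $v^*$.

**Step 4: Limit of the plans.** Let $\hat q$ be the image under $(x,y)\mapsto((x,a(x)),\eta)$ of the measure

$$(f_0\rho^d)^{-1}e^{\tau(2v_1(y_0)-c)}\,q,\quad\text{restricted to }\eta\in G .$$

Apply (5) to the optimal plan and the potentials $v$ of Step 2. By (O1), each term is $o(\rho^{d+1})$.

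For $\tau>0$, the Hellinger bound shows that the two measures in each divergence differ by $o(\rho^d)$ in total variation on $\{\eta\in G\}$. There we also have $v_k=v_1(y_0)+o(1)$. So for each $k$, the $\eta$-marginal of $Ka_k\hat q$ converges in total variation to Lebesgue measure on $G$. For $\tau=0$ the same follows from feasibility.

The first term of (5), together with (13), gives $\int(U-L_\eta)\,d\hat q\to0$. By (O2), every weak limit of $\hat q$ is carried by $Z\times G$. By (E3) and (M1), the limit is $\kappa_\eta(dz)\,d\eta$.

Thus $\hat q$ concentrates near the graphs of the $z_j$, and its conditional mean label given $\eta$ tends to $\bar a$ in measure. By Markov's inequality, (M1), (O2) and (6), there are Borel sets $G^\rho\subset G$ with $|G\setminus G^\rho|\to0$ such that, uniformly in $\eta\in G^\rho$:

- **(G1)** The absolutely continuous part of the $\eta$-marginal of $\hat q$ has density at least $\frac12$.
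- **(G2)** For each $j$, $\hat q(\cdot|\eta)$ gives mass at least $c_0$ to points that are in contact with $\eta$ and within $o(1)$ of $z_j(\eta)$. For $j=0$ these points can be taken outside $W$.
- **(G3)** If $\tau>0$, then $v^*(y)-v(y)=o(1)$.

For (G3) we used $(\pi_k)_y=e^{-\tau v_k^*}\nu$.

**Step 5: Limit of the potentials.** On $G^\rho$ write

$$v^*(y)=v^1+\tfrac12|y|^2\mathbf 1+\rho w^*(\eta),$$

where the constant vector $v^1$ is chosen so that $w^*=w$ at one point. Up to a function of $x$ alone, $\ell^*/\rho$ equals $L^*_\eta(x,a(x))$, where

$$L^*_\eta(x,a)=x\cdot\eta+\Lambda_{\tau\rho}(a^\sharp,w^*(\eta)),\qquad a^\sharp\propto(a_ke^{\tau v_k^1})_k .$$

By (G3), $\tau(v^1_k-v^1_l)=o(1)$ and $\tau\rho w^*=o(1)$. So the gradient of the last term in $w^*$ is a point $\hat a=a+o(1)$ of $\Delta$.

If $\eta,\eta'\in G^\rho$ and $(x,a)$ is in contact with $\eta$, convexity gives

$$\hat a\cdot(w^*(\eta')-w^*(\eta))\le\sqrt d\,|\eta-\eta'|.$$

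By (G2) and (M1), the convex hull of these $\hat a$ contains a fixed neighborhood of $\bar a$ in $\Delta$. Exchanging $\eta$ and $\eta'$ gives the opposite bound on that neighborhood. So $w^*$ is Lipschitz on $G^\rho$, uniformly in $\rho$. Extend it to a uniformly Lipschitz function on $G$, and pass to a subsequence converging uniformly to some $\bar w$.

By (G2), for each $\eta\in G$ and each point $(x,a)=z_j(\eta)$, the function $\eta'\mapsto x\cdot\eta'+a\cdot\bar w(\eta')$ is maximal on $G$ at $\eta$. The same is true with $w$ in place of $\bar w$. The $K$ labels form a basis of $\mathbb R^K$, so $D\bar w=Dw$ almost everywhere. Hence $\bar w-w$ is a constant vector $d_i$ on each $G_i$. Each point of $\Sigma$ equals $z_0(\eta)$ for one $\eta$ in every $G_i$. Maximality and (M2) therefore give $\alpha(x)\cdot d_i=\alpha(x)\cdot d_1$ on $B$.

Define on $B\times G$

$$g^*(x,\eta)=L^*_\eta(x,\alpha^p(x))-\alpha(x)\cdot d_1 .$$

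The function $\Lambda_\varepsilon(a,w)$ is smooth in $(\varepsilon,a,w)$, including at $\varepsilon=0$. So by (O3), $g^*(\cdot,\eta)\to g(\cdot,\eta)$ in $C^2(B)$, uniformly in $\eta$. Also $\nabla_xg^*$ is uniformly Lipschitz in $\eta$. For small $\rho$,

$$D_x^2g^*\succeq-\tfrac43I\ \text{ for }\eta\in G_1,\qquad D^2_xg^*\preceq-\tfrac53I\ \text{ for }\eta\in G_i,\ i\ge2.\tag{15}$$

Normalizing the source potential in the same way gives a locally Lipschitz function $u^*$ on $B\setminus W$. It satisfies $g^*(x,\eta)\le u^*(x)$ for $\eta\in G^\rho$, with equality exactly at contact.

**Step 6: Splitting.** Let $B'$ be the ball concentric with $B$ of half its radius. Consider the points $x\in B'\setminus W$ whose kernel charges the set of $\eta\in G^\rho\cap G_1$ that are in contact with $x$ and satisfy $x_0(\eta)=x+o(1)$. By (G1) and (G2) they have $\mu$-measure at least $c_0\rho^d$. By (O4) they have Lebesgue measure at least $c_0$.

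By the theorems of Rademacher and Lusin, they contain a compact set $E$ with $|E|\ge c_0$ on which $P=\nabla u^*$ exists and is continuous. For $x\in E$ choose one such contact point $\eta_x\in G_1$. Then $P(x)=\nabla_xg^*(x,\eta_x)=o(1)$. The inequality $u^*\ge g^*(\cdot,\eta_x)$ and (15) give

$$(P(x)-P(x'))\cdot(x-x')\ge-\tfrac43|x-x'|^2\qquad(x,x'\in E).\tag{16}$$

Fix $i\ge2$ and consider the equation

$$\nabla_xg^*(x,\eta)=P(x),\qquad x\in E,\ \eta\in G_i.\tag{17}$$

*Every $x\in E$ has a solution.* Parametrize $G_i$ by $x_0\in B$. By (M2),

$$(\nabla_xg^*(x,\eta)-P(x))\cdot(x_0-x)\ge\tfrac74|x_0-x|^2-o(1).$$

This is positive on the sphere around $x$ with the radius of $B'$, so Brouwer's theorem gives a solution. The inequality also shows that every solution has $x_0(\eta)=x+o(1)$.

*The point $x$ is a Lipschitz function of $\eta$.* For two solutions of (17), (15) gives

$$(P(x)-P(x'))\cdot(x-x')\le-\tfrac53|x-x'|^2+C|\eta-\eta'|\,|x-x'| .$$

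With (16), this yields $|x-x'|\le3C|\eta-\eta'|$. So (17) defines a uniformly Lipschitz map $\Psi_i:\eta\mapsto x$ from a compact subset of $G_i$ onto $E$.

*Solutions in $G^\rho$ carry mass.* Let $\eta\in G^\rho$ and $x=\Psi_i(\eta)$. By (15) and (17), the function $g^*(\cdot,\eta)-g^*(\cdot,\eta_x)$ is strictly concave on $B$, with its maximum at $x$. Its value there is $g^*(x,\eta)-u^*(x)\le0$. At any point of $B\setminus W$ in contact with $\eta$, its value is at least $0$. Such a point must therefore be $x$. The points given by (G2) for $j=0$ lie in $B\setminus W$, since $x_0(\eta)=x+o(1)$. Hence $\hat q(\cdot|\eta)$ has an atom over $\Psi_i(\eta)$.

Let $E_i=\{x\in E:\gamma(y_0+\rho G_i\,|\,x)=0\}$. By the last paragraph and (G1), $\Psi_i^{-1}(E_i)\cap G^\rho$ is a null set. Therefore

$$|E_i|\le C|\Psi_i^{-1}(E_i)|\le C|G\setminus G^\rho|=o(1).$$

For small $\rho$, the set $E\setminus\bigcup_{i\ge2}E_i$ has positive measure, and on it the kernel charges all $N$ sets. This contradicts the choice made in Step 3. ∎

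### A.5 Proof of Theorem 4

Put $r=a_1-\frac12$ and take the potentials of Lemma 1. Then $\ell(x,y)+\frac12|x|^2=L_y(x,r(x))$, where $L_y$ is affine on $\mathbb R^{d+1}$ with slope $y$ in $x$.

Let $\Omega$ be the set of interior points where $u$ is differentiable, $r\ne0$ and $\det D^2r\ne0$. It has full measure, because $D^2r=0$ almost everywhere on $\{r=0\}$. The tangent hyperplane to the graph of $r$ at $x$ is the zero set of

$$T_x(x',s)=s-r(x)-\nabla r(x)\cdot(x'-x).$$

Let $\Omega_0$ be the set of $x\in\Omega$ with $T_x=T_{\tilde x}$ for some other $\tilde x\in\Omega$. We claim that it is null. Take two disjoint balls from a countable base on which $\nabla r$ is a $C^1$ diffeomorphism, with inverses $X_1$ and $X_2$. The local Legendre transforms $P\cdot X_j(P)-r(X_j(P))$ have gradients $X_j(P)$. A common tangent hyperplane has a slope $P$ at which these transforms agree. Their difference has the nonzero gradient $X_1-X_2$, so such slopes form a null set, and so does its image under $X_1$. The claim follows.

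Under an optimal plan, $r$ has conditional mean zero given $y$. Since $r\ne0$ on $\Omega$, every $y$ in a set $\mathcal Y_1$ of full $\nu$-measure is in contact with at least two points of $\Omega$.

Suppose that $x\in\Omega$ is in contact with three points of $\mathcal Y_1$. Since $u$ is differentiable at $x$, the three functions $L_y$ differ by multiples of $T_x$. So one is a strict convex combination of the other two. This middle function has another contact point $\tilde x\in\Omega$, and the other two must then be in contact there as well. Their difference is a nonzero multiple of both $T_x$ and $T_{\tilde x}$, so $x\in\Omega_0$. Thus almost every $\gamma(\cdot|x)$ is carried by at most two points.

For genericity, the set of $p$ with $|\{\det D^2a_1=0\}|<1/m$ is open for each $m$. To see that it is dense, keep $\mu$ fixed and approximate $a_1$ in $C^2$ by a polynomial whose Hessian determinant is not identically zero. Then add a small constant to restore $\int a_1\,d\mu=\frac12$. ∎

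### A.6 Proofs of Theorem 1 and the corollaries

*Proof of Theorem 1.* For $\tau=0$, solutions and optimal plans are the same. Let $\tau>0$. By (3), every solution of (2) is an optimal plan. An optimal plan whose kernel is a map solves (2), by (6).

Conversely, every solution of (2) is a map. This is Theorem 3 of Gazdieva et al. (2026), and here it also follows from (6). For such a solution, $s_k=e^{\tau(v_k-c)}=d\lambda_k/d\mathbb P_k$ depends only on $x$. Then $y$ is determined almost everywhere by the first-order condition

$$\nabla u(x)=y-x+\frac{\sum_ks_k\nabla a_k}{\tau\sum_ks_ka_k}.$$

So statements 3 and 4 are equivalent.

For every $\tau\ge0$, Theorem 2 gives $1\Rightarrow2$, Baire's theorem gives $2\Rightarrow3$, and Theorem 3 gives $3\Rightarrow1$. ∎

*Proof of Corollary 1.* The upper bounds are Theorems 2 and 4. The lower bounds follow from Theorem 3, since a generic set meets every nonempty open set. ∎

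*Proof of Corollary 2.* By compactness and lower semicontinuity, every weak limit of $q_n=\mu\otimes\gamma_n$ comes from an optimal plan.

In the first case, $q_n\to\mu\otimes\delta_{T^*}$, where $T^*$ is the optimal map. For continuous $g$,

$$\limsup_n\|y-T^*(x)\|_{L^2(q_n)}\le2\|g-T^*\|_{L^2(\mu)} .$$

The right side can be made arbitrarily small, and $\mathbb P_k\le K\mu$.

In the second case, a limit in measure would give an optimal kernel supported on fewer than $N$ points, contrary to Theorem 3. The statement on Lipschitz constants follows from the Arzelà–Ascoli theorem. ∎

## B Limitations and Future Research Directions

**Genericity.** Theorem 2 does not certify a given tuple of sources, and its generic set depends on $\nu$ and $\tau$. It concerns the $C^2$ topology, which matches the regularity assumed by Gazdieva et al. (2026). The open sets of Theorem 3 are also open and nonempty among $C^\infty$ sources. We do not know whether Theorem 2 holds in the $C^\infty$ topology for every singular target.

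**Other formulations.** We treat the quadratic cost, compact supports, and either exact constraints or KL penalties. Other divergences would need a different resampling step in A.3. For two sources and $\tau>0$, we have not determined how many points an optimal relaxed kernel can require.
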